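\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}\newcommand{\cM}{\mathcal M}\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}\newcommand{\cS}{\mathcal S}\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}\newcommand{\cW}{\mathcal W}\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}\newcommand{\one}{\mathbf 1}\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Strict-Saddle Radii and Sharp Isometry Thresholds\\ in Low-Tubal-Rank Tensor Sensing}
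\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agyei-Kodie, Huang, Li, and Liang proved that balanced low-tubal-rank tensor sensing has a strict-saddle landscape when the tubal restricted isometry constant is below $1/5$. We raise this constant to the sharp value $1/2$ and determine, throughout the larger range, the optimal order of the strict-saddle radius for every target. The radius is an explicit function of the distribution of the Fourier-slice singular values, with constants independent of the dimensions, the rank, and the condition number. For small curvature tolerance, the matching lower bound holds for every admissible sensing operator. For long tubes, every exponent between $1/3$ and $1$ occurs. When the operator is an isometry on each frequency separately, the exact threshold for cross-frequency distortion is $(\sqrt5-1)/2$.
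\end{abstract}

\section{Introduction}

The t-product \cite{KM} lets one treat a third-order tensor as a family of matrices indexed by frequency. A tensor has low tubal rank when all of these matrices have low rank, and it can then be stored and optimized through two thin factors. Given measurements $\cM(\cX_\star)$ of such a tensor, a standard approach minimizes
\begin{equation}\label{eq:f}
f(\cU,\cV)=\frac12\|\cM(\cU*\cV^*-\cX_\star)\|_2^2+\frac18\|\cU^**\cU-\cV^**\cV\|_F^2
\end{equation}
over factors of width $r$. The operator $\cM$ may mix all frequencies.

Agyei-Kodie, Huang, Li, and Liang \cite{AHLL} analyzed \eqref{eq:f} with $r$ equal to the tubal rank. Their main theorem assumes the tubal restricted isometry property (t-RIP) of order $2r$ with $\delta<1/5$. It excludes spurious local minima. It also shows that a point with gradient norm below $\epsilon$ and Hessian eigenvalues above $-\gamma$ lies within distance $\zeta$ of the solution set, for instance with
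\begin{equation}\label{eq:old}
\zeta=\Bigl(\frac{64r\epsilon}{1-5\delta}\Bigr)^{1/3},\qquad
\gamma=\Bigl(\frac{(1-5\delta)\epsilon^2}{r}\Bigr)^{1/3}.
\end{equation}
If all Fourier slices have rank $r$, they obtain a fixed $\gamma$ and $\zeta=O(\epsilon/\sigma_\star)$, where $\sigma_\star$ is the least positive singular value of any slice. Otherwise they rule out $\zeta=o(\epsilon^{1/3})$ at fixed $\gamma$. That lower bound and \eqref{eq:old} concern different curvature tolerances.

\medskip\noindent{\bf A motivating example.}
Consider two targets of tubal rank one with $n_3$ frequencies. The first has slice singular values $(0,1,\dots,1)$. The tubes of the second are multiples of the difference filter $(1,-1,0,\dots,0)$, and its slice singular values are $2|\sin(\pi(k-1)/n_3)|$. The targets have the same multi-rank, and \eqref{eq:old} assigns both a radius of order $\epsilon^{1/3}$. We will see that their true radii have the orders
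\[
\epsilon+(\epsilon/n_3)^{1/3}\qquad\text{and}\qquad \epsilon^{1/2}+(\epsilon/n_3)^{1/3},
\]
respectively. The multi-rank therefore does not determine the radius.

This raises two questions. {\em Which feature of the target determines the strict-saddle radius? How much distortion, within and across frequencies, can the landscape tolerate?}

The answer to the first is the function $\nu(t)$ that counts, per frequency, how many of the leading $r$ singular values lie below $t$. If $t_\epsilon$ is the scale at which $t^3\nu(t)$ reaches $\epsilon^2$, the radius at small curvature tolerance has order $\epsilon/t_\epsilon$. This law holds for all $\delta<1/2$, and spurious local minima can appear at any larger distortion than $1/2$.

\subsection{Related work}

\noindent{\bf Low-tubal-rank tensor recovery.}
Sub-Gaussian ensembles satisfy t-RIP with a number of measurements proportional to the number of parameters \cite{ZWHWH}. Factorized gradient descent has been studied from small initialization \cite{Liu} and, for \eqref{eq:f}, near the solution under a spectral variant of t-RIP \cite{CZ}. To our knowledge, \cite{AHLL} gives the best previous global landscape theorem for \eqref{eq:f}. It adapts the Procrustes-direction argument of \cite{GJZ}.

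\medskip\noindent{\bf Sharp thresholds for matrices.}
The constant $1/2$ originates in positive semidefinite rank-one sensing \cite{ZJSL,ZSL}. Zhang \cite{Zhang} obtained $\delta_{\rm crit}=(1+\sqrt{r_\star/r})^{-1}$ for semidefinite targets of rank $r_\star$ and width $r$, using a generalized Eckart--Young theorem. McRae and Zhang \cite{MZ} proved that $\delta_{\rm crit}$ is also sharp for exact second-order critical points of rectangular factorizations, with or without nuclear-norm regularization. Their Remark~3 gives a variant that uses upper isometry only on rank-two matrices; see also \cite{McRae}. Thus the value $\delta_{\rm crit}$ is known when $n_3=1$, and our counterexamples adapt the constructions in these papers.

\medskip\noindent{\bf Quantitative matrix landscapes.}
Bi, Zhang, and Lavaei \cite{BZL} treat approximate second-order points under $\delta<1/2$ in the symmetric case and $\delta<1/3$ in the rectangular case. Overparameterized bounds appear in \cite{MBLS} and in the final version of \cite{Zhang}, which covers the balanced rectangular objective when $2\delta<\delta_{\rm crit}$. We know of no earlier two-sided description of the radius for arbitrary spectra, even for matrices.

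Our proof borrows two ideas from this literature. Ha, Liu, and Barber \cite{HLB} use rank-one Hessian directions to bound the loss gradient by the smallest singular value of the current point. Zhang, Sojoudi, and Lavaei \cite{ZSL} restrict the operator to a subspace on which RIP becomes an eigenvalue bound.

\subsection{Main contributions}

\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item We prove a quantitative strict-saddle theorem for \eqref{eq:f} under $\delta<1/2$, and under $\delta<\delta_{\rm crit}$ for wider factors. For every multi-rank, nonglobal critical points have negative curvature of order at least $\sigma_\star$, and $\gamma$ can be chosen independently of $\epsilon$.
\item We give a formula for the radius and prove matching lower bounds for every target. For small $\gamma$ the match holds for each operator. For arbitrary $\gamma$ it holds in the worst case over operators, up to a constant rescaling of $\gamma$.
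\item We separate distortion within one frequency from distortion across frequencies and find the exact threshold in these two parameters.
\end{enumerate}
The thresholds are exact, while the radii are optimal in order. We have not optimized the numerical constants, and \eqref{eq:old} can be numerically smaller than our bound where both apply.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and defines the spectral quantities. Section~\ref{sec:main} proves the landscape theorem, then the optimality of its radius, and then the sharpness of its hypothesis. Section~\ref{sec:examples} evaluates the radius in examples, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Setup}\label{sec:prelim}

\subsection{Notation and the t-product}

For a real tensor $\cA$ with $n_3$ frontal slices, $A_k$ denotes the $k$-th slice of its unnormalized discrete Fourier transform along the third mode. The t-product $\cA*\cC$ has slices $A_kC_k$, the t-adjoint $\cA^*$ has slices $A_k^H$, and the tubal rank is $\max_k\operatorname{rank}A_k$. The group $\mathsf O_{\rm t}(r)$ consists of the real $r\times r\times n_3$ tensors with unitary slices. With $\langle A,C\rangle=\operatorname{Re}\tr(A^HC)$, Parseval's identity reads
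\[
\langle\cA,\cC\rangle=\frac1{n_3}\sum_k\langle A_k,C_k\rangle .
\]
A \emph{frequency class} is a set $\{k,\bar k\}$ with $k+\bar k\equiv2\pmod{n_3}$. A family of slices defines a real tensor exactly when $A_{\bar k}=\overline{A_k}$ for all $k$. All slice-wise choices below respect this rule; in particular, they are real when $k=\bar k$.

For an array $x=(x_{k,j})$, write $x_k$ for its list of entries at frequency $k$, and set $\|x\|^2=n_3^{-1}\sum_{k,j}x_{k,j}^2$. Operations on arrays are entrywise, and lists are padded with zeros when needed. Let $\sigma(\cA)$ be the array of slice singular values, and for self-adjoint $\cA$ let $\lambda(\cA)$ be the array of slice eigenvalues, both decreasing in $j$. We use the Mirsky and Hoffman--Wielandt inequalities \cite{Bhatia},
\begin{equation}\label{eq:mirsky}
\|\sigma(A)-\sigma(C)\|_2\le\|A-C\|_F,\qquad \|\lambda(A)-\lambda(C)\|_2\le\|A-C\|_F,
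\end{equation}
the second for Hermitian matrices. We also use the Bhatia--Kittaneh inequality \cite{BK}: for matrices with the same number of columns,
\begin{equation}\label{eq:BK}
2\sigma_j(UV^H)\le\lambda_j(U^HU+V^HV).
\end{equation}

\subsection{Low-tubal-rank tensor sensing}

Let $\cX_\star\in\mathbb R^{n_1\times n_2\times n_3}$ be nonzero, with slice ranks $\rho_k$, tubal rank $r_\star=\max_k\rho_k$, and average rank $\bar\rho=n_3^{-1}\sum_k\rho_k$. We allow any factor width $r$ with $r_\star\le r\le\min\{n_1,n_2\}$. The setting of \cite{AHLL} is $r=r_\star$.

\begin{definition}
Let $\delta\in[0,1)$. A linear map $\cM:\mathbb R^{n_1\times n_2\times n_3}\to\mathbb R^m$ satisfies the $(q,\delta)$-t-RIP if
\[
(1-\delta)\|\cZ\|_F^2\le\|\cM(\cZ)\|_2^2\le(1+\delta)\|\cZ\|_F^2
\]
whenever $\cZ$ has tubal rank at most $q$. A number $\ell\in[1,1+\delta]$ is a \emph{single-frequency bound} for $\cM$ if $\|\cM(\cZ)\|_2^2\le\ell\|\cZ\|_F^2$ whenever $\cZ$ has tubal rank at most two and is supported on one frequency class.
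\end{definition}

When $q\ge2$, the choice $\ell=1+\delta$ is always available, so $\ell$ imposes no additional assumption.

Write $X_{\star,k}=\sum_{j=1}^r s_{k,j}\,p_{k,j}q_{k,j}^H$ for an SVD, including zero singular values when $\rho_k<r$. Let $\sigma_\star$ be the least positive entry of $s$. For $t\ge0$ define
\[
\nu(t)=\frac1{n_3}\#\{(k,j):j\le r,\ s_{k,j}<t\},\qquad e(t)=\|s\one_{s<t}\| .
\]
Then $e(t)\le t\sqrt{\nu(t)}$ and $e(\sigma_\star)=0$. The radius will be described by
\begin{equation}\label{eq:Phi}
\Phi(\epsilon,\gamma)=\inf_{t>0}\Bigl(\frac{\epsilon^2}{t^2}+\frac{e(\gamma)^2}{t}+t\nu(t)\Bigr)^{1/2},
\qquad t_\epsilon=\max\{t>0:t^3\nu(t)\le\epsilon^2\}.
\end{equation}
The maximum exists for $\epsilon>0$ because $\nu$ is nondecreasing, left-continuous, and eventually equal to $r$. Taking $t=t_\epsilon$ in the infimum gives
\begin{equation}\label{eq:Phi-small}
\Phi(\epsilon,0)\le\sqrt2\,\frac{\epsilon}{t_\epsilon},\qquad
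\Phi(\epsilon,\gamma)\le\sqrt3\,\frac{\epsilon}{t_\epsilon}\quad\text{if }\gamma\le\max\{\sigma_\star,t_\epsilon\}.
\end{equation}

\subsection{Product-space geometry}

Stack the factors as $\cW=[\cU;\cV]$. For a nonnegative array $x$ with $j\le r$ and $x_{\bar k}=x_k$, let $\cW(x)$ be the tensor whose $k$-th slice has columns $\sqrt{x_{k,j}}\,[p_{k,j};q_{k,j}]$. Its two factors are balanced, and their product $\cX(x)$ has slices $\sum_jx_{k,j}p_{k,j}q_{k,j}^H$. Set
\[
\cW_\star=\cW(s),\qquad \cS_\star=\{\cW_\star*\cQ:\cQ\in\mathsf O_{\rm t}(r)\},\qquad d(\cW)=\operatorname{dist}(\cW,\cS_\star).
\]
Solving the Procrustes problem in each slice gives, with $\|\cdot\|_{\rm nuc}$ the nuclear norm,
\begin{equation}\label{eq:procrustes}
d(\cW)^2=\frac1{n_3}\sum_k\bigl(\|W_k\|_F^2+\|W_{\star,k}\|_F^2-2\|W_{\star,k}^HW_k\|_{\rm nuc}\bigr).
\end{equation}
In particular, $d(\cW(x))^2=2\|\sqrt x-\sqrt s\|^2$.

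At a point $\cW$, write
\begin{gather*}
\cX=\cU*\cV^*,\qquad \cE=\cX-\cX_\star,\qquad \cB=\cU^**\cU-\cV^**\cV,\\
\cG=\cM^*\cM(\cE),\qquad R=\|\cE\|_F+\|\cB\|_F .
\end{gather*}
The gradient is $\nabla f=[\cG*\cV;\cG^**\cU]+\frac12[\cU*\cB;-\cV*\cB]$. The two summands are orthogonal, since $\langle G_kV_k,U_kB_k\rangle=\langle G_k^HU_k,V_kB_k\rangle$. Therefore
\begin{equation}\label{eq:grad}
\|\nabla f\|_F^2=\|\cG*\cV\|_F^2+\|\cG^**\cU\|_F^2+\tfrac14\|\cW*\cB\|_F^2 .
\end{equation}
In a direction $\cZ=[\cZ_U;\cZ_V]$, the Hessian is
\begin{align}
D^2f[\cZ,\cZ]={}&\|\cM(\cZ_U*\cV^*+\cU*\cZ_V^*)\|_2^2+2\langle\cG,\cZ_U*\cZ_V^*\rangle\notag\\
&+\tfrac14\|\cU^**\cZ_U+\cZ_U^**\cU-\cV^**\cZ_V-\cZ_V^**\cV\|_F^2\notag\\
&+\tfrac12\langle\cB,\cZ_U^**\cZ_U-\cZ_V^**\cZ_V\rangle.\label{eq:hess}
\end{align}

\begin{definition}
For $\epsilon,\gamma>0$, the \emph{strict-saddle radius} is
\[
\zeta_{\cM}(\epsilon,\gamma)=\sup\{d(\cW):\|\nabla f(\cW)\|_F<\epsilon,\ \lambda_{\min}(\nabla^2f(\cW))>-\gamma\}.
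\]
Thus $f$ is $(\epsilon,\gamma,\zeta)$-strict saddle in the sense of \cite{GJZ,AHLL} exactly when $\zeta\ge\zeta_{\cM}(\epsilon,\gamma)$.
\end{definition}

\section{Main Results}\label{sec:main}

\subsection{Global Strict-Saddle Landscape up to the Sharp Threshold}

Our hypothesis is
\begin{equation}\label{eq:threshold}
\delta\,\ell\sqrt{r_\star/r}<1-\delta^2 .
\end{equation}
With $\ell=1+\delta$ it reads $\delta<\delta_{\rm crit}$. We measure the margin in \eqref{eq:threshold} by $\eta$, where
\[
\mu=1-\delta^2,\qquad \kappa=\max\{\ell\sqrt{r_\star/r},\,\mu\},\qquad \eta=\mu-\delta\kappa .
\]
Under \eqref{eq:threshold} we have $0<\eta\le\mu(1-\delta)$ and $\kappa\le2$. For $r=r_\star$ and $\ell=1+\delta$, the hypothesis is $\delta<1/2$ and $\eta=(1+\delta)(1-2\delta)$.

\begin{theorem}\label{thm:main}
Let $\cM$ satisfy the $(r+r_\star,\delta)$-t-RIP with single-frequency bound $\ell$, and assume \eqref{eq:threshold}.
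\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item The global minimizers of $f$ are the points of $\cS_\star$.
\item Every critical point $\cW\notin\cS_\star$ satisfies
\[
\lambda_{\min}(\nabla^2f(\cW))\le-\eta\max\Bigl\{\frac{\sigma_\star}4,\ \frac{d(\cW)^2}{(1+\delta)\sqrt{8r\bar\rho}}\Bigr\}.
\]
In particular, $f$ has no spurious local minima.
\item Let $\epsilon,\gamma\ge0$, and suppose $\|\nabla f(\cW)\|_F\le\epsilon$ and $\lambda_{\min}(\nabla^2f(\cW))\ge-\gamma$. Then, for every $t>0$,
\begin{equation}\label{eq:residual}
R\le\frac{845}{\eta^{5/2}}\frac{\epsilon}{\sqrt t}+\frac{17}{\eta}\Bigl(t\sqrt{\nu(t)}+e(5\gamma/\eta)\Bigr).
\end{equation}
Consequently, for all $\epsilon,\gamma>0$,
\begin{equation}\label{eq:radius}
\zeta_{\cM}(\epsilon,\gamma)\le2400\,\eta^{-5/2}\,\Phi(\epsilon,5\gamma/\eta).
\end{equation}
\end{enumerate}
\end{theorem}

For $r=r_\star$ and $\ell=1+\delta$, the coefficient of $d(\cW)^2$ in (ii) is $(1-2\delta)/\sqrt{8r\bar\rho}$. This exceeds the coefficient $(1-5\delta)/(8r)$ of \cite{AHLL}.

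The proof compares the singular values of $\cX_\star$ with those of a gradient step from $\cX$. Three lemmas work one frequency at a time. The frequencies are then combined through a single use of the full t-RIP.

\subsubsection{From residuals to Procrustes distance}

\begin{lemma}\label{lem:dist}
For every $\cW$ and $t>0$,
\[
\|\cW*\cW^*-\cW_\star*\cW_\star^*\|_F\le2R,\qquad d(\cW)^2\le\sqrt{8r}\,R,\qquad d(\cW)^2\le\frac{8R^2}{t}+2t\nu(t).
\]
\end{lemma}

\begin{proof}
Fix a frequency and suppress its index. Put $A=WW^H$, $A_\star=W_\star W_\star^H$, and $\Delta=A-A_\star$. As in \cite{GJZ,AHLL}, expanding the squares and using $U_\star^HU_\star=V_\star^HV_\star$ gives
\[
4\|E\|_F^2+\|B\|_F^2=\|\Delta\|_F^2+2\|U_\star^HU-V_\star^HV\|_F^2 .
\]
Averaging over frequencies proves the first claim.

Let $a_i$ and $b_j$ be the decreasing eigenvalues of $A$ and $A_\star$. They vanish beyond index $r$, and $b_j=2s_j$ for $j\le r$. Let $\pi_{ij}$ be the squared moduli of the inner products between corresponding orthonormal eigenbases. Then $\pi$ is doubly stochastic and $\|\Delta\|_F^2=\sum\pi_{ij}(a_i-b_j)^2$. Since
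\[
\|W_\star^HW\|_{\rm nuc}=\|A_\star^{1/2}A^{1/2}\|_{\rm nuc}\ge\tr(A_\star^{1/2}A^{1/2}),
\]
the summand in \eqref{eq:procrustes} is at most $T=\sum\pi_{ij}(\sqrt{a_i}-\sqrt{b_j})^2$.

Only pairs with $\min\{i,j\}\le r$ contribute to $T$, and their total weight is at most $2r$. From $(\sqrt a-\sqrt b)^2\le|a-b|$ and Cauchy--Schwarz, $T\le\sqrt{2r}\|\Delta\|_F$. Averaging and applying Cauchy--Schwarz again proves the second claim.

For the third, bound $(\sqrt a-\sqrt b)^2$ by $(a-b)^2/t$ if $\max\{a,b\}\ge t$, and by $a+b$ otherwise. This gives
\[
T\le\frac{\|\Delta\|_F^2}{t}+\sum_{i\le r:\,a_i<t}a_i+\sum_{j\le r:\,b_j<t}b_j .
\]
Let $c=\#\{j\le r:s_j<t\}$. The last sum is at most $tc$, and so is the part of the first sum with $s_i<t$. In the remaining terms $b_i-a_i>t$, so $a_i\le(b_i-a_i)^2/t$. By \eqref{eq:mirsky} these terms add up to at most $\|\Delta\|_F^2/t$. Hence $T\le2\|\Delta\|_F^2/t+2tc$, and averaging finishes the proof.
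\end{proof}

\subsubsection{A matching inequality}

For nonnegative lists $x,y$, let $\mathsf m(x,y)$ be the Euclidean distance between their decreasing rearrangements. It satisfies the triangle inequality and $\mathsf m(x,y)\le\|x-y\|_2$. Write $x\sqcup y$ for concatenation.

\begin{lemma}\label{lem:match}
Assume \eqref{eq:threshold}. Let $z_1\ge\dots\ge z_r\ge0$, and let $s$ be a nonnegative list with $\rho\le r_\star$ positive entries. Let $\gamma\ge0$, and let $w$ be a nonnegative list with $\mu w_i\le\ell z_r+\gamma$ for all $i$. Then $\mathsf m=\mathsf m(z\sqcup w,s)$ satisfies
\begin{align}
\mu\|w\|_2&\le\kappa\,\mathsf m+\gamma\sqrt\rho,\label{eq:M1}\\
(\delta+\eta/4)\|w\|_2&\le\mathsf m+\|s\one_{s<4\gamma/\eta}\|_2 .\label{eq:M2}
\end{align}
\end{lemma}

\begin{proof}
Pair the two sorted lists. Let $I$ be the set of $i$ for which $w_i$ is paired with a positive entry of $s$, and call that entry $s_{(i)}$. Exactly $r-\rho+|I|$ entries of $z$ are paired with zero. Since $|I|\le\rho\le r_\star\le r$, this number is at least $|I|r/r_\star$. Therefore $\mathsf m^2\ge\sum_iD_i^2$, where
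\[
D_i=w_i\quad(i\notin I),\qquad D_i=\Bigl((w_i-s_{(i)})^2+\frac r{r_\star}z_r^2\Bigr)^{1/2}\quad(i\in I).
\]
For $i\notin I$ we have $\kappa D_i\ge\mu w_i$. For $i\in I$,
\begin{equation}\label{eq:Di}
\kappa D_i\ge\ell z_r\ge\mu w_i-\gamma .
\end{equation}
Taking Euclidean norms proves \eqref{eq:M1}.

Put $\theta=\delta+\eta/4\le1$. For $i\notin I$ we have $\theta w_i\le D_i$. For $i\in I$ there are three cases. If $s_{(i)}<4\gamma/\eta$, then $\theta w_i\le D_i+s_{(i)}$. If $s_{(i)}\ge2w_i$, then $\theta w_i\le s_{(i)}-w_i\le D_i$. Otherwise $\gamma\le\eta s_{(i)}/4\le\eta w_i/2$, and \eqref{eq:Di} together with $\kappa\le2$ gives
\[
\kappa D_i\ge(\mu-\eta/2)w_i=(\delta\kappa+\eta/2)w_i\ge\kappa\theta w_i .
\]
Each entry of $s$ is used at most once, so taking norms proves \eqref{eq:M2}.
\end{proof}

\subsubsection{Spectral truncation of the factors}

A small gradient controls $\cG$ only along the large singular directions of the factors. We therefore split the factors at a level $\tau>0$. Let $P_k$ and $P_k'$ be the spectral projectors of $U_kU_k^H$ and $V_kV_k^H$ for eigenvalues greater than $\tau$, and define
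\[
X_k^\circ=P_kX_kP_k',\qquad G_k^\circ=(I-P_k)G_k(I-P_k').
\]
Also set
\begin{gather*}
u=\lambda(\cU^**\cU),\qquad v=\lambda(\cV^**\cV),\qquad z=\tfrac12\lambda(\cW^**\cW),\qquad \beta=\tfrac12\|\cB\|_F,\\
h=\max\{\|u\one_{u\le\tau}\|,\ \|v\one_{v\le\tau}\|,\ \|z\one_{z\le\tau}\|\}.
\end{gather*}

\begin{lemma}\label{lem:trunc}
Let $\cW$ be as in Theorem~\ref{thm:main}(iii), and put $g=\epsilon/\sqrt\tau$. Then
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $\|\cG-\cG^\circ\|_F\le g$ and $\beta\le g+h$;
\item $\|G_k^\circ\|_\op\le\ell z_{k,r}+\gamma+4\tau$ for every $k$;
\item $\|\cX-\cX^\circ\|_F+\|z-\sigma(\cX^\circ)\|\le3(h+\beta)$;
\item $h\le\tau\sqrt{\nu(t)}+\tau R/(t-\tau)$ for every $t>\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the index $k$ in slice-wise calculations.

(a) We have
\[
\|G-G^\circ\|_F^2\le\|PG\|_F^2+\|GP'\|_F^2\le\tau^{-1}\bigl(\|U^HG\|_F^2+\|GV\|_F^2\bigr),
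\]
so \eqref{eq:grad} gives the first bound. In an eigenbasis of $W^HW$,
\[
\|WB\|_F^2=\sum_{i,j}(z_i+z_j)|B_{ij}|^2 .
\]
The entries with $\max\{z_i,z_j\}>\tau$ thus contribute at most $\|WB\|_F^2/\tau$ to $\|B\|_F^2$. The other entries form a principal block $Y_1-Y_2$, where $Y_1,Y_2\succeq0$ are the corresponding blocks of $U^HU$ and $V^HV$. Its squared norm is at most $\|Y_1+Y_2\|_F^2=4\sum_{z_i\le\tau}z_i^2$. Averaging and using \eqref{eq:grad} gives $\beta^2\le g^2+h^2$.

(b) Assume $G^\circ\ne0$. Choose unit vectors $a\in\ker P$ and $b\in\ker P'$ with $a^HGb=\|G^\circ\|_\op$, and a unit vector $c$ with $\|Wc\|_2^2=2z_r$. Then $\|U^Ha\|_2$ and $\|V^Hb\|_2$ are at most $\sqrt\tau$. Let $\cZ$ be supported on the class of $k$, with $k$-th slices $Z_U=ac^H$ and $Z_V=-bc^H$. We have
\[
\|Z_UV^H+UZ_V^H\|_F^2=2z_r-2\operatorname{Re}\bigl[(a^HUc)(b^HVc)\bigr]\le2z_r+2\tau,
\]
and this matrix has rank at most two. With $y=U^Ha+V^Hb$, the third term of \eqref{eq:hess} at this slice is $\frac14\|yc^H+cy^H\|_F^2\le\|y\|_2^2\le4\tau$. The fourth term vanishes, however unbalanced $\cW$ is, because $Z_U^HZ_U=Z_V^HZ_V$. Cancelling the common Parseval weight in $D^2f[\cZ,\cZ]\ge-\gamma\|\cZ\|_F^2$ leaves
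\[
-2\gamma\le\ell(2z_r+2\tau)-2\|G^\circ\|_\op+4\tau .
\]
Since $\ell\le2$, (b) follows.

(c) The matrix $Y=U^H(I-P)U$ is the part of $U^HU$ with eigenvalues at most $\tau$. Hence
\[
\|(I-P)X\|_F^2=\langle Y,V^HV\rangle=\|Y\|_F^2-\langle Y,B\rangle .
\]
The average of this quantity is at most $h^2+2h\beta$, and the same holds for $\|X(I-P')\|_F^2$. Thus $\|\cX-\cX^\circ\|_F^2\le2h^2+4h\beta$.

Expanding $\|U^HU\pm V^HV\|_F^2$ gives $\|z\|^2=\|\cX\|_F^2+\beta^2$. By \eqref{eq:BK}, $0\le\sigma(\cX^\circ)\le\sigma(\cX)\le z$ entrywise. As $(z-x)^2\le z^2-x^2$ for $0\le x\le z$, we obtain
\begin{equation}\label{eq:zx}
\|z-\sigma(\cX)\|\le\beta,\qquad
\|z-\sigma(\cX^\circ)\|^2\le\|z\|^2-\|\cX^\circ\|_F^2=\beta^2+\|\cX-\cX^\circ\|_F^2 .
\end{equation}
Each term on the left of (c) is therefore at most $\sqrt2(h+\beta)$.

(d) The matrices $U^HU$ and $V^HV$ equal $\frac12(W^HW\pm B)$, so \eqref{eq:mirsky} gives $\|u-z\|\le\beta$ and $\|v-z\|\le\beta$. It also gives $\|\sigma(\cX)-s\|\le\|\cE\|_F$. With \eqref{eq:zx}, each $x\in\{u,v,z\}$ satisfies $\|x-s\|\le R$. Now take norms in the entrywise inequality
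\[
x\one_{x\le\tau}\le\tau\one_{s<t}+\frac{\tau}{t-\tau}|x-s| .\qedhere
\]
\end{proof}

\subsubsection{Proof of the global landscape theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The objective is nonnegative and vanishes on $\cS_\star$. If $f(\cW)=0$, then t-RIP gives $R=0$, and Lemma~\ref{lem:dist} gives $d(\cW)=0$. This proves (i).

Let $\cW$ be as in (iii), and fix $\tau>0$. Let $\Pi_k$ be the orthogonal projector onto $\operatorname{range}U_k+\operatorname{range}X_{\star,k}$. Left multiplication of the slices by $\Pi_k$ defines an orthogonal projection $\Pi$ on real tensors. Its range contains $\cE$ and consists of tensors of tubal rank at most $r+r_\star$. On that range, the self-adjoint operator $\mathcal T=\Pi\cM^*\cM$ has spectrum in $[1-\delta,1+\delta]$. Because $\mu=(1-\delta)(1+\delta)$, so does $\mu\mathcal T^{-1}$. Set $\cN=\mu^{-1}\Pi\cM^*\cM(\cE)$. Then $\cE=\mu\mathcal T^{-1}\cN$, whence
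\begin{equation}\label{eq:EN}
\|\cE-\cN\|_F\le\delta\|\cN\|_F,\qquad \|\cE\|_F\le(1+\delta)\|\cN\|_F .
\end{equation}

Put $\cN^\circ=\mu^{-1}\Pi\cG^\circ$. Lemma~\ref{lem:trunc}(a) gives $\|\cN-\cN^\circ\|_F\le g/\mu$. Since $P_k\Pi_k=P_k$, we have $P_kN_k^\circ=0$, and also $N_k^\circ P_k'=0$. The singular values of $X_k^\circ-N_k^\circ$ are therefore those of $X_k^\circ$ together with those of $N_k^\circ$, up to zeros. By \eqref{eq:mirsky},
\[
\mathsf m_k:=\mathsf m\bigl(z_k\sqcup\sigma(N_k^\circ),s_k\bigr)\le\|z_k-\sigma(X_k^\circ)\|_2+\|X_k^\circ-N_k^\circ-X_{\star,k}\|_F .
\]
Let $\overline{\mathsf m}=(n_3^{-1}\sum_k\mathsf m_k^2)^{1/2}$. Write
\[
\cX^\circ-\cN^\circ-\cX_\star=(\cE-\cN)+(\cN-\cN^\circ)+(\cX^\circ-\cX).
\]
Then \eqref{eq:EN} and Lemma~\ref{lem:trunc}(c) yield
\begin{equation}\label{eq:mbar}
\overline{\mathsf m}\le\delta\|\cN\|_F+g/\mu+3(h+\beta).
\end{equation}

By Lemma~\ref{lem:trunc}(b), Lemma~\ref{lem:match} applies at every frequency with $w=\sigma(N_k^\circ)$ and with $\gamma'=\gamma+4\tau$ in place of $\gamma$. Minkowski's inequality turns \eqref{eq:M2} into
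\[
(\delta+\eta/4)\|\cN^\circ\|_F\le\overline{\mathsf m}+e(4\gamma'/\eta).
\]
Insert \eqref{eq:mbar}, $\|\cN\|_F\le\|\cN^\circ\|_F+g/\mu$, and $\beta\le g+h$. Since $\eta\le\mu\le1$, we obtain
\begin{equation}\label{eq:master}
\frac\eta4\|\cN\|_F\le\frac{5g}{\eta}+6h+e(4\gamma'/\eta).
\end{equation}

\emph{Part (iii).} We have $R\le2\|\cN\|_F+2g+2h$, so \eqref{eq:master} gives
\[
R\le\frac{42g}{\eta^2}+\frac{50h}{\eta}+\frac8\eta\,e(4\gamma'/\eta).
\]
Given $t>0$, choose $\tau=\eta t/101$. Then $\tau/(t-\tau)\le\eta/100$, and Lemma~\ref{lem:trunc}(d) gives $50h/\eta\le\frac12t\sqrt{\nu(t)}+\frac12R$. Moreover,
\[
\frac{4\gamma'}{\eta}=\frac{4\gamma}{\eta}+\frac{16t}{101}\le\max\Bigl\{\frac{5\gamma}{\eta},t\Bigr\},
\]
so $e(4\gamma'/\eta)\le e(5\gamma/\eta)+t\sqrt{\nu(t)}$. Absorbing $R/2$ and using $84\sqrt{101}<845$ proves \eqref{eq:residual}. By Lemma~\ref{lem:dist} and Cauchy--Schwarz,
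\[
d(\cW)^2\le\frac{8(845^2+2\cdot17^2)+2}{\eta^5}\Bigl(\frac{\epsilon^2}{t^2}+\frac{e(5\gamma/\eta)^2}{t}+t\nu(t)\Bigr).
\]
The numerator is below $2400^2$. Taking the infimum over $t$ proves \eqref{eq:radius}.

\emph{Part (ii).} Take $\epsilon=0$ and $\gamma=\max\{0,-\lambda_{\min}(\nabla^2f(\cW))\}$. Let $\tau$ be smaller than every positive entry of $u$, $v$, and $z$. Then $g=h=0$, and hence $\beta=0$. Since $\cW\notin\cS_\star$, Lemma~\ref{lem:dist} and \eqref{eq:EN} give
\begin{equation}\label{eq:dN}
0<d(\cW)^2\le\sqrt{8r}\,(1+\delta)\|\cN\|_F .
\end{equation}
Thus \eqref{eq:master} forces $e(4\gamma'/\eta)>0$, that is, $4\gamma'/\eta>\sigma_\star$. Also $\cN^\circ=\cN$, so \eqref{eq:M1} and \eqref{eq:mbar} give $\mu\|\cN\|_F\le\kappa\delta\|\cN\|_F+\gamma'\sqrt{\bar\rho}$. Letting $\tau\to0$, we conclude that
\[
\gamma\ge\eta\sigma_\star/4>0,\qquad \eta\|\cN\|_F\le\gamma\sqrt{\bar\rho}.
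\]
Together with \eqref{eq:dN}, this proves (ii).
\end{proof}

\begin{remark}[Noise]
Suppose the measurements are $\cM(\cX_\star)+\xi$ for an arbitrary vector $\xi$. Formulas \eqref{eq:grad} and \eqref{eq:hess}, and hence Lemma~\ref{lem:trunc}, hold with $\cG=\cM^*(\cM(\cE)-\xi)$. Keeping the definition of $\cN$, the only change in the proof of \eqref{eq:residual} is that $\|\cN-\cN^\circ\|_F\le(g+\varrho)/\mu$. Here $\varrho$ is the maximum of $\langle\xi,\cM(\cZ)\rangle$ over unit tensors of tubal rank at most $r+r_\star$. Thus \eqref{eq:residual} holds with the additional term $32\varrho/\eta^2$.
\end{remark}

\subsection{Spectrum-Dependent Landscape Geometry}

We next show that the radius in Theorem~\ref{thm:main} has the correct order for each target.

\begin{theorem}\label{thm:lower}
Fix $\cX_\star$, the width $r$, and $\epsilon,\gamma>0$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
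\item For every $\cM$ satisfying the $(r+r_\star,\delta)$-t-RIP with $\delta<1$, there is a point $\cW$ with
\[
\|\nabla f(\cW)\|_F=\epsilon/2,\qquad \nabla^2f(\cW)\succeq0,\qquad d(\cW)\ge\frac{\epsilon}{20t_\epsilon}.
\]
Consequently, under the hypotheses of Theorem~\ref{thm:main},
\begin{equation}\label{eq:law}
\frac1{20}\,\frac{\epsilon}{t_\epsilon}\le\zeta_{\cM}(\epsilon,\gamma)\le\frac{4200}{\eta^{5/2}}\,\frac{\epsilon}{t_\epsilon}
\qquad\text{whenever }\gamma\le\frac\eta5\max\{\sigma_\star,t_\epsilon\}.
\end{equation}
\item For every $\delta\in(0,1)$ there is an operator satisfying t-RIP of all orders with constant $\delta$ for which
\[
\zeta_{\cM}(\epsilon,\gamma)\ge\frac{\delta}{30}\,\Phi(\epsilon,\gamma).
\]
\end{enumerate}
\end{theorem}

Part (i) uses the standard device of minimizing a linearly tilted objective. Part (ii) and the next subsection use the following operators. Given $\ell\in[1,1+\delta]$ and an orthonormal family of real tensors $\cA_1,\cC_1,\cA_2,\cC_2,\dots$, define
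\begin{equation}\label{eq:H}
\cH\cA_i=\cA_i+\delta\cC_i,\qquad \cH\cC_i=\cC_i+\delta\cA_i,\qquad \cH=\ell\,\mathrm{Id}\ \text{on the orthogonal complement}.
\end{equation}
This operator is self-adjoint with spectrum in $[1-\delta,1+\delta]$. Hence $\cM=\operatorname{vec}\circ\,\cH^{1/2}$ satisfies t-RIP of all orders with constant $\delta$. Moreover,
\begin{equation}\label{eq:Hkey}
\cH(\delta\cA_i-\cC_i)=-\mu\,\cC_i .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Put $t=t_\epsilon$ and $\chi=\one_{s\le t}$. Then $\|\chi\|^2$ is the right limit of $\nu$ at $t$, so maximality of $t_\epsilon$ gives $t^3\|\chi\|^2\ge\epsilon^2$. Define the unit direction $\cD$ and the affine function $\phi$ by
\[
\cD=\frac{\cW(\chi)}{\sqrt2\,\|\chi\|},\qquad \phi(\cW)=\langle\cD,\cW-\cW_\star\rangle .
\]
Each $D_k^HW_{\star,k}$ is diagonal and nonnegative. Thus $\langle\cD,\cW_\star*\cQ\rangle\le\langle\cD,\cW_\star\rangle$ for all $\cQ\in\mathsf O_{\rm t}(r)$, and so $\phi(\cW)\le d(\cW)$ everywhere.

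By t-RIP and the first bound of Lemma~\ref{lem:dist}, $f$ grows quartically at infinity. Hence $f-\frac\epsilon2\phi$ has a global minimizer $\cW_\epsilon$. At this point $\nabla f=\frac\epsilon2\cD$ and $\nabla^2f\succeq0$.

To bound its distance from below, set $\alpha=\epsilon/(10t)$ and $a=\alpha/(\sqrt2\|\chi\|)\le\sqrt t/10$. Then $\cW_\star+\alpha\cD=\cW(x)$ with $\sqrt x=\sqrt s+a\chi$, and $0\le x-s\le2.1\,a\sqrt t\,\chi$. This point is balanced, so
\[
f(\cW(x))\le\|x-s\|^2\le2.205\,\alpha^2t\le\epsilon\alpha/4,\qquad \phi(\cW(x))=\alpha .
\]
The minimum of $f-\frac\epsilon2\phi$ is therefore at most $-\epsilon\alpha/4$. Since $f\ge0$, we get $d(\cW_\epsilon)\ge\phi(\cW_\epsilon)\ge\alpha/2$. The upper bound in \eqref{eq:law} follows from \eqref{eq:radius} and \eqref{eq:Phi-small}.

(ii) We first find an operator with
\begin{equation}\label{eq:gamma-lower}
\zeta_{\cM}(\epsilon,\gamma)^2\ge\delta^2\Phi(0,\gamma)^2/12 .
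\end{equation}
Write $e=e(\gamma)$. If $e=0$, then $\Phi(0,\gamma)=0$ and the identity operator works. Otherwise let $t>0$ be maximal with $t^2\nu(t)\le e^2$, and put $\chi=\one_{s\le t}$. Then $\Phi(0,\gamma)^2\le2e^2/t$ and $t\|\chi\|\ge e$. Split the singular values below $\gamma$ into
\[
s'=s\one_{s<\gamma,\ s\le t},\qquad s''=s\one_{t<s<\gamma},\qquad \|s'\|^2+\|s''\|^2=e^2 .
\]

If $\|s'\|^2\ge e^2/2$, use the identity operator and $x=s-s'$. At $\cW(x)$ we have $\cG=-\cX(s')$ and
\[
d(\cW(x))^2=2\|\sqrt{s'}\|^2\ge2\|s'\|^2/t\ge e^2/t .
\]

Otherwise $\|s''\|^2\ge e^2/2$. Use \eqref{eq:H} with $\ell=1$ and the single pair $\cA_1=\cX(\chi)/\|\chi\|$, $\cC_1=\cX(s'')/\|s''\|$. Put $a=\delta\|s''\|/\|\chi\|\le t$ and $x=s-s''+a\chi$. At $\cW(x)$ we have $\cE=\|s''\|(\delta\cA_1-\cC_1)$, so $\cG=-\mu\cX(s'')$ by \eqref{eq:Hkey}. On the support of $\chi$ we have $\sqrt x-\sqrt s\ge a/((1+\sqrt2)\sqrt t)$. Hence
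\[
d(\cW(x))^2\ge\frac{2a^2\|\chi\|^2}{6t}\ge\frac{\delta^2e^2}{6t}.
\]

In both cases $\cB=0$, and $x$ vanishes at the indices that carry $\cG$. Thus \eqref{eq:grad} gives $\nabla f=0$, and \eqref{eq:hess} gives $\lambda_{\min}(\nabla^2f)\ge-\max_k\|G_k\|_\op>-\gamma$. This proves \eqref{eq:gamma-lower}.

Finally, $\Phi(\epsilon,\gamma)^2\le\Phi(\epsilon,0)^2+\Phi(0,\gamma)^2$: given trial values of $t$ for the two infima on the right, use the larger one on the left. Part (i) applies to the operator just constructed. With \eqref{eq:Phi-small} it gives $\Phi(\epsilon,0)^2\le800\,\zeta_{\cM}(\epsilon,\gamma)^2$. Therefore $\Phi(\epsilon,\gamma)^2\le812\,\delta^{-2}\zeta_{\cM}(\epsilon,\gamma)^2$, which proves (ii).
\end{proof}

\subsection{Sharpness of the Isometry Threshold}

Call $\cW\notin\cS_\star$ a \emph{spurious second-order point} if $\nabla f(\cW)=0$ and $\nabla^2f(\cW)\succeq0$.

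\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Let $\cX_\star$ be any target with $r=r_\star<\min\{n_1,n_2\}$, and let $\delta\in[1/2,1)$. Some operator satisfying t-RIP of all orders with constant $\delta$ produces a spurious second-order point. It is a local minimum if $\delta>1/2$.
\item Let $n_3\ge2$, $r+r_\star\le\min\{n_1,n_2\}$, $\delta\in(0,1)$, and $\ell\in[1,1+\delta]$, and suppose $\delta\ell\sqrt{r_\star/r}\ge1-\delta^2$. There are a target of tubal rank $r_\star$ and an operator with a spurious second-order point, such that t-RIP of all orders holds with constant $\delta$ and
\begin{equation}\label{eq:oneclass}
\|\cZ\|_F^2\le\|\cM(\cZ)\|_2^2\le\ell\|\cZ\|_F^2
\end{equation}
for every $\cZ$ supported on one frequency class. The point is a local minimum if $\delta\ell\sqrt{r_\star/r}>1-\delta^2$.
\end{enumerate}
\end{theorem}

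Thus \eqref{eq:threshold} is exact for every $\ell$. Take $r=r_\star$ and $\ell=1$, so that $\cM$ in (ii) is an isometry on each frequency class. The threshold is then $(\sqrt5-1)/2$, and the spurious minima above it come entirely from coupling between frequencies.

The proof uses a criterion for local minimality. At a point $\cW$, let $\Omega=\{k:G_k\ne0\}$. Split each slice into $2\times2$ blocks according to the column and row spaces of $X_k$ and their orthogonal complements. Let $\mathcal O$ be the space of real tensors supported on $\Omega$ whose two diagonal blocks vanish.

\begin{lemma}\label{lem:spurious}
Suppose that $\cB=0$ and that $\cM^*\cM(\cZ)=\ell\cZ$ for all $\cZ\in\mathcal O$. Suppose also that, for $k\in\Omega$,
\[
\operatorname{rank}X_k=r,\qquad X_k^HG_k=0,\qquad G_kX_k^H=0,\qquad \|G_k\|_\op\le\ell\sigma_r(X_k).
\]
Then $\nabla f(\cW)=0$ and $\nabla^2f(\cW)\succeq0$. If the last inequality is strict for every $k\in\Omega$, then $\cW$ is a local minimum.
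\end{lemma}

\begin{proof}
Let $\cW'$ be close to $\cW$, with product $\cX+\cZ$. For $k\in\Omega$ we have $\operatorname{rank}(X_k+Z_k)\le r$, so the Schur complement vanishes:
\[
Z_k^{22}=Z_k^{21}(X_k^{11}+Z_k^{11})^{-1}Z_k^{12}.
\]
Only the $(2,2)$ block of $G_k$ is nonzero. The operator $\cM^*\cM$ is positive semidefinite and $\mathcal O$ lies in its $\ell$-eigenspace, so $\|\cM(\cZ)\|_2^2$ is at least $\ell$ times the squared norm of the $\mathcal O$-component of $\cZ$. Hence
\begin{align*}
f(\cW')-f(\cW)&\ge\langle\cG,\cZ\rangle+\tfrac12\|\cM(\cZ)\|_2^2\\
&\ge\frac1{2n_3}\sum_{k\in\Omega}\Bigl(\ell-\frac{\|G_k\|_\op}{\sigma_r(X_k)-\|Z_k^{11}\|_\op}\Bigr)\bigl(\|Z_k^{12}\|_F^2+\|Z_k^{21}\|_F^2\bigr).
\end{align*}
The right side is at least $-O(\|\cW'-\cW\|_F^3)$, which gives both optimality conditions. In the strict case it is nonnegative near $\cW$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
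(i) Choose $k$ with $\rho_k=r$. Choose unit vectors $p$ and $q$ orthogonal to all $p_{k,j}$ and all $q_{k,j}$, respectively. Let $\cA_1$ and $\cC_1$ be the unit tensors supported on the class of $k$ whose $k$-th slices are positive multiples of $pq^H$ and $p_{k,r}q_{k,r}^H$. Use \eqref{eq:H} with $\ell=1+\delta$.

Let $\cW$ be a balanced factorization of the tensor that equals $\cX_\star$ outside this class and has
\[
X_k=X_{\star,k}-s_{k,r}\,p_{k,r}q_{k,r}^H+\delta s_{k,r}\,pq^H .
\]
Then $\sigma_r(X_k)=\delta s_{k,r}$, and \eqref{eq:Hkey} shows that $\cG$ is supported on this class with $G_k=-\mu s_{k,r}\,p_{k,r}q_{k,r}^H$. Both $\cA_1$ and $\cC_1$ are orthogonal to $\mathcal O$. The inequality in Lemma~\ref{lem:spurious} becomes $1-\delta^2\le(1+\delta)\delta$, which is $\delta\ge1/2$.

(ii) There are at least two frequency classes, $K_1$ and $K_2$. Let $\cA_1,\cA_2$ be the unit tensors supported on $K_1,K_2$, respectively, whose nonzero slices are positive multiples of $\operatorname{diag}(I_r,0,0)$. Let $\cC_1,\cC_2$ be the unit tensors supported on $K_2,K_1$, respectively, whose nonzero slices are positive multiples of $\operatorname{diag}(0_r,I_{r_\star},0)$. Use \eqref{eq:H}. Each coupled pair has its members in different classes, so the cross terms vanish on a single class and \eqref{eq:oneclass} holds.

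Take $\cX_\star=\cC_1+\cC_2$, and let $\cW$ be a balanced factorization of $\cX=\delta(\cA_1+\cA_2)$. By \eqref{eq:Hkey}, $\cG=-\mu\cX_\star$. All four tensors are orthogonal to $\mathcal O$, and for $k\in K_1\cup K_2$,
\[
\frac{\|G_k\|_\op}{\sigma_r(X_k)}=\frac{1-\delta^2}{\delta}\sqrt{\frac r{r_\star}}\le\ell .
\]
Lemma~\ref{lem:spurious} applies. In both parts $\cX\ne\cX_\star$, so the point is spurious.
\end{proof}

\section{Analytic Illustration}\label{sec:examples}

We evaluate \eqref{eq:law} for several spectra. Throughout, $\cM$ is any operator covered by Theorem~\ref{thm:main}, $\gamma$ lies in the range of \eqref{eq:law}, and implied constants depend only on $\eta$ unless stated otherwise.

\medskip\noindent{\bf Bounds from the multi-rank.}
We have $\nu\le r$ everywhere and $\nu(t)=r-\bar\rho$ for $0<t\le\sigma_\star$. Hence
\[
t_\epsilon\ge(\epsilon^2/r)^{1/3},\qquad
\frac{\epsilon}{t_\epsilon}\le\min\Bigl\{(r\epsilon)^{1/3},\ \frac{\epsilon}{\sigma_\star}+\bigl((r-\bar\rho)\epsilon\bigr)^{1/3}\Bigr\}.
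\]
This recovers the orders in \eqref{eq:old} and the uniform-rank radius of \cite{AHLL}, now for all $\delta<1/2$ and also at the fixed tolerance $\gamma=\eta\sigma_\star/5$. If $\bar\rho<r$ and $\epsilon^2\le(r-\bar\rho)\sigma_\star^3$, then
\[
\zeta_{\cM}(\epsilon,\gamma)\asymp\bigl((r-\bar\rho)\epsilon\bigr)^{1/3}.
\]
The coefficient of the cube-root law is thus set by the average rank deficiency.

\medskip\noindent{\bf The motivating example.}
Let $r=1$, $n_3\ge2$, and $0<\epsilon\le1$. For $s=(0,1,\dots,1)$ we get $t_\epsilon=\min\{1,(n_3\epsilon^2)^{1/3}\}$, so $\zeta_{\cM}\asymp\epsilon+(\epsilon/n_3)^{1/3}$.

For the difference filter, $4i/n_3\le s_{k,1}\le2\pi i/n_3$, where $i$ is the distance from $k-1$ to $n_3\mathbb Z$. Thus $\nu(t)\asymp t+1/n_3$ for $0<t\le2$, and
\[
t_\epsilon\asymp\min\{\epsilon^{1/2},(n_3\epsilon^2)^{1/3}\},\qquad
\zeta_{\cM}\asymp\epsilon^{1/2}+(\epsilon/n_3)^{1/3}.
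\]
The square-root law holds on the whole range $n_3^{-2}\le\epsilon\le1$.

\medskip\noindent{\bf Intermediate exponents.}
More generally, let $s_{k,1}=|\sin(\pi(k-1)/n_3)|^p$ with $p>0$. Then $\nu(t)\asymp t^{1/p}+1/n_3$ for $0<t\le1$. With constants that may also depend on $p$,
\[
\zeta_{\cM}(\epsilon,\gamma)\asymp\epsilon^{(p+1)/(3p+1)}+(\epsilon/n_3)^{1/3}.
\]
The first term dominates for large $n_3$, and its exponent takes every value in $(1/3,1)$.

\section{Conclusion}\label{sec:conclusion}

The balanced tubal objective has a strict-saddle landscape whenever $\delta\ell\sqrt{r_\star/r}<1-\delta^2$, and this condition cannot be weakened. At the exact tubal rank it gives $\delta<1/2$ under t-RIP alone. Below the threshold, the order of the strict-saddle radius is determined by the distribution of the Fourier-slice singular values through \eqref{eq:Phi}. The linear and cube-root laws are its two extreme cases. We have not determined the best dependence of the radius on the margin $\eta$, nor the number of random measurements at which the landscape first becomes benign.

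\end{document}
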